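\documentclass[10pt, a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newtheorem*{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{On exact criteria for the infinite extendibility of partially and Markov exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In [Di Cecco, arXiv:0908.4158] it is observed that no practical criterion seems to be known for the infinite extendibility of a partially exchangeable binary sequence. We consider all the exact criteria made of finitely many matrix moment problems in one real variable, with o--minimally definable moment functions, coupled by linear equations. They include every finite formulation by semidefinite, exponential, power and operator relative entropy cones. For all finite alphabets and all lengths we determine when such a criterion exists, under both partial and Markov exchangeability. Whenever one exists, a semidefinite one does. There is none for two groups of two binary variables, and for binary Markov exchangeable sequences there is one if and only if the length is at most four.
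\end{abstract}

\section{\large Introduction}

By de~Finetti's theorem, a finite exchangeable binary sequence is $\infty$--extendible exactly when its law solves a moment problem on $[0,1]$. That problem has a complete answer: two Hankel matrices, linear in the law, must be positive semidefinite \cite{KS}. This test is the basis of exact results on extendibility such as those of \cite{LST}; see \cite{Mai} for a survey. For sequences made of several exchangeable groups \cite{DF38} the mixing measure lives on a cube. For Markov exchangeable sequences it lives on the stochastic matrices, and transient components must be added \cite{DF80,HH}. Di Cecco \cite{DC} reduced finite extendibility, in both binary cases, to a linear program. For infinite extendibility he obtained necessary conditions, and pointed out the lack of a practical criterion.

The natural hope is that a larger system of matrix inequalities, with auxiliary variables, could replace the Hankel test. Scheiderer \cite{Sch} was the first to prove that some moment sets have no such description. Bodirsky, Kummer and Thom \cite{BKT} characterized, by sums of squares, the monomial supports for which a description exists. They excluded the completely positive matrices of order five, that is, the $\infty$--extendible pairs on five letters (see \cite{Ni} for an extension). These methods rule out semidefinite criteria for long multi--group sequences. They are algebraic, however, and do not apply once a logarithm or an irrational power is admitted, as in entropy or H\"older inequalities. The obstructions of Averkov \cite{Av} and Saunderson \cite{Sa} can handle such constraints, but not together with semidefinite blocks of arbitrary size.

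We ask whether infinite extendibility can be reduced to \emph{any} finite system of moment problems in one variable. We allow matrix--valued measures, auxiliary variables, and arbitrary moment functions definable in an o--minimal structure. For finite alphabets the answer is a dichotomy: either there is a semidefinite criterion, or there is no reduction of this kind. Under partial exchangeability a criterion exists only if at most one group has two or more variables, and that group is binary or is a pair on at most four letters. Under Markov exchangeability with $m$ states and length $n$, it exists exactly when $n\le m+1$, where every law is extendible, or $(m,n)=(2,4)$. All these statements concern exact criteria, not approximate ones.

Section \ref{sec:gen} defines the criteria and states the obstruction. Section \ref{sec:df} treats partial exchangeability, and Section \ref{sec:me} treats Markov exchangeability and mixtures of Markov chains. We borrow the factorization of a lift from \cite{GPT,Sch}, and the rescaling of the variables at separated scales from \cite{BKT}. The main new step shows that, under this rescaling, each one--variable moment problem turns into a positive kernel along a family of parallel hyperplanes.

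\section{\large A general setting}\label{sec:gen}

Fix an o--minimal expansion of the real field in which $\exp$ is definable, and call its definable sets and maps \emph{tame}. The reader may think of everything defined by first order formulas from polynomials, $\exp$ and $\log$ \cite{Wi}. We use cell decomposition, also in its $C^1$ form, and definable choice \cite[Chapters 3, 6, 7]{vdD}.

Let $\mathbb S^k$ be the space of real symmetric $k\times k$ matrices. For a tame map $\gamma:\R\to\R^l$, not necessarily continuous, put
\[
K(k,\gamma)=\Big\{\sum_i B_i\otimes\gamma(t_i)\;:\; t_i\in\R,\ B_i\in\mathbb S^k,\ B_i\succeq0\Big\},
\]
the sums being finite. This is the cone of the $\gamma$--moments of the finitely supported positive matrix measures on the line. We say that a convex set $K$ has a \emph{moment criterion} if
\begin{equation}\label{eq:lift}
K=\pi\Big(L\cap\prod_{j=1}^J K(k_j,\gamma_j)\Big)
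\end{equation}
for an affine subspace $L$ and an affine map $\pi$. No bound is imposed on $J$ or on the dimensions. Some regularity of the $\gamma_j$ is needed, since a space--filling curve would describe any compact convex set. The property \eqref{eq:lift} passes to affine images and to intersections with affine subspaces.

The following cones are among the admissible factors.
\begin{itemize}
\item For $\gamma\equiv1$ we get the positive semidefinite cone.
\item For $k=1$ we get the conic hull of any tame curve. This includes every closed pointed tame cone in $\R^3$, such as the exponential cone and the power cones with real exponent.
\item Let $\gamma$ have range $\{(1,t,-\log t):t>0\}\cup\{(0,1,0),(0,0,1)\}$. Diagonalizing $X^{-1/2}YX^{-1/2}$ shows that $K(k,\gamma)$ is the closure of the convex cone
\[
\big\{(X,Y,W): X,Y\succ0,\ W\succeq -X^{1/2}\log(X^{-1/2}YX^{-1/2})X^{1/2}\big\}.
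\]
This is the operator relative entropy cone of \cite{FSP}.
\end{itemize}
When all the factors are positive semidefinite cones we speak of a \emph{semidefinite criterion}; $K$ is then known as a spectrahedral shadow. Such sets are stable under finite intersections, sums, closure, duality and convex hulls of finite unions (see \cite{Sch}).

We now describe the rescaling. A set $S\subseteq\R^N$ is \emph{large} if
\[
\exists a_1\ \forall T_1<a_1\ \ \exists a_2\ \forall T_2<a_2\ \cdots\ \exists a_N\ \forall T_N<a_N:\quad T\in S .
\]
The large sets form a translation invariant filter, and $\Lim$ denotes the limit in $T$ along it. Let $\xi:\R^N\to K$ be tame. A continuous function $\varphi$ on $\R^N$ is a \emph{limit function} of $(K,\xi)$ if there is a tame family $(f_T)$ of affine functions, each nonnegative on $K$, such that
\[
\varphi(s)=\Lim f_T\big(\xi(T+s)\big)\qquad\text{for all } s\in\R^N .
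\]
In the applications we specify $\xi(T)$ and $f_T$ only when all the $T_i$ are sufficiently negative. Elsewhere $\xi$ is taken constant and $f_T=0$.

For a real vector space $Z$, let $\E(Z)$ be the ring of finite sums $\sum_\alpha P_\alpha e^{\alpha}$, where the $P_\alpha$ are real polynomials and the exponents $\alpha$ are real linear forms. For a linear hyperplane $E\subset\R^N$ put $Z_E=\{(s,s'):s'-s\in E\}$. An \emph{$E$--kernel} is an element of $\E(Z_E)$ which is a symmetric positive semidefinite kernel on every translate of $E$.

\begin{thm}\label{thm:limit}
Suppose that $K$ has a moment criterion and $\xi:\R^N\to K$ is tame, $N\ge2$. There are finitely many hyperplanes $E_j$ and finite--dimensional spaces $\mathcal G_j\subset\E(Z_{E_j})$ such that every limit function of $(K,\xi)$ has the form
\[
\varphi(s)=\sum_j G_j(s,s),\qquad G_j\in\mathcal G_j \text{ an $E_j$--kernel.}
\]
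\end{thm}

It is essential that the $E_j$ and the $\mathcal G_j$ do not depend on $\varphi$. For $q=xy$ or $q=x^2$, and $0<\delta\le\frac12$, define
\begin{equation}\label{eq:phi}
u=x+y-1,\qquad \varphi_\delta(x,y)=u^2+2\delta qu+\delta^2=(u+\delta q)^2+\delta^2(1-q^2).
\end{equation}
Then $\varphi_\delta\ge0$ for $x,y\ge0$. Indeed the first expression applies when $u\ge0$, and the second when $u<0$, which forces $q\le1$. We also need the Horn form
\[
\eta(x_1,\ldots,x_5)=\Big(\sum_i x_i\Big)^2-4\sum_i x_ix_{i+1}\qquad(\text{indices modulo }5),
\]
which is nonnegative on the positive orthant \cite{HN}.

\begin{thm}\label{thm:obs}
A convex set $K$ has no moment criterion if there is a tame $\xi$ for which one of the following holds.

\textbf{a$)$} $N=2$ and, for one of the two choices of $q$, all the functions $\varphi_\delta(e^{s_1},e^{s_2})$, $0<\delta\le\frac12$, are limit functions of $(K,\xi)$.

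\textbf{b$)$} $N=4$ and $\eta(e^{s_1},\ldots,e^{s_4},1)$ is a limit function of $(K,\xi)$.
\end{thm}

These two theorems are proved in Appendices A and B.

\section{\large Partially exchangeable sequences in the sense of de~Finetti}\label{sec:df}

Consider $g$ groups, the $i$--th made of $n_i\ge1$ variables with $m_i\ge2$ possible values. Let $\mathcal M$ be the set of their joint laws which extend to a partially exchangeable family with all the groups infinite. By \cite{DF38}, $\mathcal M$ is the convex hull of the laws under which all the variables are independent, those of group $i$ having a common distribution $\theta(i)$. So the affine functions on $\mathcal M$ correspond to the polynomials of degree at most $n_i$ in each $\theta(i)$. Such a function is nonnegative on $\mathcal M$ exactly when the polynomial is nonnegative on the product of the simplices.

\begin{thm}\label{thm:df}
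Order the groups so that $n_1\ge n_2\ge\cdots\ge n_g$. The set $\mathcal M$ has a semidefinite criterion if $n_i=1$ for all $i\ge2$ and, in addition,
\[
n_1=1,\qquad\text{or}\qquad m_1=2,\qquad\text{or}\qquad n_1=2\ \text{ and }\ m_1\le4 .
\]
In every other case $\mathcal M$ has no moment criterion.
\end{thm}

\begin{proof}
The positive part is classical. If $n_i=1$ for $i\ge2$, the product law is affine in each of $\theta(2),\ldots,\theta(g)$. Hence $\mathcal M$ is the convex hull of finitely many copies of the set for the first group alone. That set is a simplex if $n_1=1$, and is given by the Hankel conditions if $m_1=2$ \cite{KS}. If $n_1=2$ and $m_1\le4$, it consists of the positive semidefinite matrices with nonnegative entries of sum one \cite{Di}.

Discarding variables and merging letters map $\mathcal M$ linearly onto the analogous smaller set. So three cases remain. Put $A=e^{-T_1}$ and $B=e^{-T_2}$.

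For two groups of two binary variables, let $\theta_1,\theta_2$ be the success probabilities, and let $\xi(T)$ be the product law with $\theta_i=e^{T_i}$. With $q=xy$, the polynomial $\varphi_\delta(A\theta_1,B\theta_2)$ is nonnegative and has degree two in each variable. It defines an affine function $f_T\ge0$ on $\mathcal M$. For each $s$ we have $f_T(\xi(T+s))=\varphi_\delta(e^{s_1},e^{s_2})$ on a large set of $T$, and Theorem \ref{thm:obs}a applies.

For one group of three variables on three letters, let $\theta_1,\theta_2$ be the probabilities of the first two letters. The same argument works, because $\varphi_\delta$ has total degree three.

For one pair on five letters, let $\xi(T)$ be the product law with $\theta_i=e^{T_i}$ for $i\le4$. Define $f_T$ by the quadratic $\eta(e^{-T_1}\theta_1,\ldots,e^{-T_4}\theta_4,1)$ and apply Theorem \ref{thm:obs}b.
\end{proof}

\begin{exm}
In the binary $(2,2)$ case let $w_{a,b}$ be the probability that $a$ given variables of the first group and $b$ of the second all equal $1$. Every $\infty$--extendible law satisfies
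\begin{multline*}
A^2w_{2,0}+B^2w_{0,2}+2(1-\delta)AB\,w_{1,1}+2\delta\big(A^2B\,w_{2,1}+AB^2w_{1,2}\big)+1+\delta^2\\
\ge 2A\,w_{1,0}+2B\,w_{0,1}
\end{multline*}
for all $A,B>0$ and $0<\delta\le\frac12$. The proof uses only these inequalities. So any moment criterion which accepts all the $\infty$--extendible laws also accepts a point violating one of them.
\end{exm}

\section{\large Markov exchangeability}\label{sec:me}

Let $I=\{0,\ldots,m-1\}$, $m\ge2$. A law on $I^n$ is Markov exchangeable (ME) if it is constant on each class of words having the same first letter and the same transition counts. As in \cite{DC} we fix $X_1=0$. Let $\Gamma_{m,n}$ be the set of the laws of $(X_1,\ldots,X_n)$ for infinite $I$--valued ME sequences. Let $\mathcal C_{m,n}\subseteq\Gamma_{m,n}$ be the set of the mixtures of homogeneous Markov chains. The difference between the two sets is described by the following result.

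\begin{thm}[\cite{DF80}; {\cite[Corollary 1.5]{HH}}]\label{thm:ext}
Every infinite ME law on a finite set is a mixture of laws of the following kind: a finite, possibly empty, word is drawn uniformly from a fixed class, and is followed by a recurrent Markov chain with a fixed initial state, on a set of states disjoint from those of the word.
\end{thm}

\begin{thm}\label{thm:me}
\textbf{a$)$} If $n\le m+1$, then $\Gamma_{m,n}$ is the simplex of all the ME laws. The set $\Gamma_{2,4}$ has a semidefinite criterion. In every other case $\Gamma_{m,n}$ has no moment criterion.

\textbf{b$)$} The set $\mathcal C_{m,n}$ has a semidefinite criterion if $n\le3$ or $(m,n)=(2,4)$. In every other case it has no moment criterion.
\end{thm}

The proof occupies the rest of the section. Deleting the last letter maps each set linearly onto the previous one, so each negative statement needs to be proved only for the least $n$.

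\subsection{\textmd{Short sequences}}

Let $n\le m+1$ and draw a word uniformly from a class. If its last letter occurs only once, repeat that letter forever. If some state is missing from the word, append that state forever. Both constructions give infinite ME sequences. Otherwise $n=m+1$ and the first $m$ letters are distinct, so the word is alone in its class and begins a deterministic Markov chain. Hence every ME law is $\infty$--extendible.

For $\mathcal C_{m,3}$, write the transition probabilities from $0$ as $\theta_{0,0}=t$ and $\theta_{0,j}=(1-t)\mu_j$, $j\neq0$. For fixed $t$, the law of three letters is separately affine in $\mu$ and in each of the other rows. So $\mathcal C_{m,3}$ is the convex hull of finitely many arcs of degree at most two in $t\in[0,1]$. The hull of each arc has a Hankel description, which gives the claim for $n\le3$.

\subsection{\textmd{Markov exchangeable binary sequences}}

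For $m=2$, Theorem \ref{thm:ext} says that $\Gamma_{2,n}$ is the convex hull of $\mathcal C_{2,n}$ and of the point masses at the words $0^j1^{n-j}$, $1\le j<n$. The positive statements for $n=4$ therefore follow from the next proposition, proved in Appendix C.

\begin{prop}\label{prop:four}
The set $\mathcal C_{2,4}$ has a semidefinite criterion.
\end{prop}

Let $n=5$. We use the parameters $w_{0,a,b}$ of \cite{DC}, the probabilities that the sequence begins with $0^{a+1}1^{b+1}$, for $a+b\le3$. Under a Markov chain,
\[
w_{0,a,b}=(1-\theta_{0,0})\,\theta_{0,0}^a\,\theta_{1,1}^b .
\]
Take $q=x^2$ and write $\varphi_\delta=\sum c_{a,b}x^ay^b$. With $A=e^{-T_1}$ and $B=e^{-T_2}\ge1$, put
\[
f_T=\sum_{a+b\le 3} c_{a,b}A^aB^b\,w_{0,a,b}.
\]
On a Markov chain $f_T=(1-\theta_{0,0})\,\varphi_\delta(A\theta_{0,0},B\theta_{1,1})\ge0$. At the word $0^{a+1}1^{4-a}$, $0\le a\le 3$, the value of $f_T$ is $A^a$ times the coefficient of $x^a$ in
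\[
\varphi_\delta(x,B)=(x+B-1)^2+2\delta x^2(x+B-1)+\delta^2,
\]
and this coefficient is nonnegative. So $f_T\ge0$ on $\Gamma_{2,5}$.

Let $\xi(T)$ be the chain with $\theta_{0,0}=e^{T_1}$ and $\theta_{1,1}=e^{T_2}$. Then $\Lim f_T(\xi(T+s))=\varphi_\delta(e^{s_1},e^{s_2})$. By Theorem \ref{thm:obs}a, neither $\mathcal C_{2,5}$ nor $\Gamma_{2,5}$ has a moment criterion.

\subsection{\textmd{Three or more states}}

Let $a,b,c$ be three states, and let $V_1,V_2,V_3$ be the first three successors of $a$, supposed to lie in $\{a,b,c\}$. With $A=e^{-T_1}$ and $B=e^{-T_2}$, put $\beta(a)=A$, $\beta(b)=B$, $\beta(c)=-1$, and
\[
S=\beta(V_1)\beta(V_2)+2\delta A^2\,\mathbf 1\{V_1=V_2=a\}\,\beta(V_3)+\delta^2 .
\]
Suppose the $V_i$ are i.i.d.\ with law $(\theta_a,\theta_b,\theta_c)$. Then the mean of $S$ is
\begin{equation}\label{eq:S}
\tilde u^2+2\delta x^2\tilde u+\delta^2,\qquad x=A\theta_a,\quad \tilde u=A\theta_a+B\theta_b-\theta_c .
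\end{equation}
This is nonnegative as in \eqref{eq:phi}, because $\tilde u<0$ forces $x<1$. For $\theta_a=e^{T_1+s_1}$ and $\theta_b=e^{T_2+s_2}$ its limit is $\varphi_\delta(e^{s_1},e^{s_2})$, with $q=x^2$.

For $\mathcal C_{m,4}$ take $(a,b,c)=(0,1,2)$. Let $K$ be the affine section made of the laws under which only the transitions $aa,ab,ac,ba,ca$ occur. On such words the first four letters determine $S$. Every law in $K$ is a mixture of chains in $K$, and for these the mean of $S$ is \eqref{eq:S}. Theorem \ref{thm:obs}a applies to $K$, so $\mathcal C_{m,4}$ has no moment criterion.

For $\Gamma_{m,m+2}$ take $(a,b,c)=(m-3,m-2,m-1)$. Let $K$ be the affine section in which only the transitions $aa,ab,ac,cb,ba$ and $i\to i+1$, $i<a$, occur. An allowed word is $0,1,\ldots,a-1$ followed by five letters beginning with $a$, and these determine $S$. To apply Theorem \ref{thm:obs}a as before, we must show that $S$ has nonnegative mean on all of $K$.

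Since $K$ is defined by the vanishing of some probabilities, it is enough to consider a law of $K$ of the kind described in Theorem \ref{thm:ext}. As $\delta\le\frac12$, we have $S\ge0$ unless exactly one of $V_1,V_2$ equals $c$. That happens only when the last five letters are
\[
acbaa,\qquad aacba,\qquad acbab\qquad\text{or}\qquad abacb .
\]
Suppose one of these has positive probability. Through the transitions of that word, every state of $I$ leads to $a$, $b$ and $c$. The set of recurrent states is nonempty and cannot be left, so it contains $a,b,c$. Hence the process is a Markov chain from its first visit to $a$. Each of $a,b,c$ appears in the word before the last position, so this chain makes only allowed transitions. The mean of $S$ is then \eqref{eq:S}, which is nonnegative. This completes the proof of Theorem \ref{thm:me}. \hfill$\Box$

\section{\large Concluding remarks}

The lack of a criterion noticed in \cite{DC} cannot be remedied by larger Hankel systems, nor by adding entropy or power constraints. Outside the cases listed, any such system which accepts all the $\infty$--extendible laws is a strict relaxation. Our results do not concern approximation, or decision by quantifier elimination. Nor do they cover every criterion given by an infinite family of matrix inequalities.

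Theorem \ref{thm:df} also applies to the ordinary moment problem. The cone of the moments of degree six of measures on $\R^3$ has no moment criterion: keeping the moments of the squared coordinates, and normalizing, gives $\mathcal M$ for three variables on three letters. The same holds in degree four on $\R^4$. There the linear condition $\int(z_{00}z_{11}-z_{01}z_{10})^2=0$ forces $z_{ij}=a_ib_j$, and the moments of the $z_{ij}^2$ give the binary $(2,2)$ set. For semidefinite criteria these two statements are due to Scheiderer \cite{Sch}.

\section*{\large Appendix A. Proof of Theorem \ref{thm:limit}}

\begin{lem}\label{lem:fact}
There are finitely many tame maps $v_j:\R^N\to\R^{k_j}$ and $\lambda_j:\R^N\to\R$, and finite--dimensional spaces $\mathcal A_j$ of tame maps $\R\to\mathbb S^{k_j}$, with the following property. Every affine function $f\ge0$ on $K$ satisfies
\begin{equation}\label{eq:fact}
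f\circ\xi=\sum_j v_j^{\top}A_j(\lambda_j)\,v_j
\end{equation}
for some $A_j\in\mathcal A_j$ with $A_j(t)\succeq0$ for all $t$.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the product cone in \eqref{eq:lift}. By Carath\'eodory's theorem, its elements are sums of a bounded number of terms $vv^\top\otimes\gamma_j(t)$, each placed in its own factor. In particular $\mathcal K$ is tame. Let $\mathcal F$ be the smallest face of $\mathcal K$ containing $L\cap\mathcal K$. It is tame, and $L$ meets its relative interior. By conic duality, $f\circ\pi=\Lambda+c$ on $L\cap\mathcal K$, where $c\ge0$ and $\Lambda$ is a linear form nonnegative on $\mathcal F$.

For each $j$ and $t$, the matrices $B\succeq0$ with $B\otimes\gamma_j(t)\in\mathcal F$ form a face of the positive semidefinite cone. So they are those whose range lies in a certain subspace. Let $\Pi_j(t)$ be the orthogonal projection onto that subspace, and define $A_j(t)$ by
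\[
\operatorname{tr}\big(A_j(t)B\big)=\Lambda\big(\Pi_j(t)B\,\Pi_j(t)\otimes\gamma_j(t)\big).
\]
Then $A_j$ is tame and positive semidefinite. It depends linearly on $\Lambda$, so it lies in a fixed finite--dimensional space.

By definable choice, lift $\xi$ to a tame map into $L\cap\mathcal K$ and split it tamely into terms $vv^\top\otimes\gamma_j(\lambda)$. Each term lies in $\mathcal F$, so $\Pi_j(\lambda)v=v$. Applying $\Lambda$ and renumbering the terms gives \eqref{eq:fact}, with the constant $c$ as one more term.
\end{proof}

\begin{lem}\label{lem:inv}
Let $V$ be a finite--dimensional translation invariant space of tame functions on $\R^M$, taken modulo null sets. Then each element of $V$ has a version in $\E(\R^M)$.
\end{lem}

\begin{proof}
This is a variant of a classical fact \cite{AK}. The elements of a basis are $C^1$ on a common ball. By translation invariance, each element of $V$ has a $C^1$ version on every ball of the same radius, hence on $\R^M$. These versions are tame. Their partial derivatives are limits of difference quotients, so they belong to $V$. Decomposing the complexification of $V$ under these commuting operators shows that $V$ consists of exponential polynomials with complex exponents. If an exponent $\alpha+i\beta$ occurs, then $e^\alpha\cos\beta\in V$, and this function is tame only if $\beta=0$.
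\end{proof}

We need three facts on the filter of large sets.

(i) \emph{A tame function which is bounded on a large set has a limit, and the limit is tame in any parameters.} By o--minimality, each quantifier ``for all sufficiently negative $T_i$'' commutes with negation on tame conditions. So a tame set or its complement is large, which gives the limit. The limit is defined by a first order formula.

(ii) \emph{If $S$ is tame and large and $R>0$, then the ball of centre $T$ and radius $R$ lies in $S$ for a large set of $T$.} Indeed $S$ contains the lowest cell $\{T_1<a_1,\ T_2<a_2(T_1),\ldots\}$ of a cell decomposition compatible with it. The $a_i$ are continuous or $+\infty$, so they are bounded below on compact subsets of their domains.

(iii) \emph{If a tame family $w_T(s)$ has a finite limit $w(s)$ for every $s$, then there is a dense open tame set $O$ on which $w$ is continuous and the convergence is uniform on compact subsets.} Order the variables as $(s,\varepsilon,T)$. Take a cell decomposition compatible with $\{\varepsilon>0\}$ and with $S=\{|w_T(s)-w(s)|<\varepsilon\}$. Above an open cell in $s$, take the cell immediately above $\varepsilon=0$, and then successively the lowest cell in $T_1,\ldots,T_N$. For fixed $(s,\varepsilon)$, the fibres of this cell and of $S$ are both large, so they meet. Hence the cell lies in $S$. Its boundary functions are continuous or $+\infty$, which gives uniform convergence on compact subsets of the open cell. Finally remove the closure of the set of discontinuities of $w$.

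\medskip
Fix one triple $(v,\lambda,\mathcal A)$ of Lemma \ref{lem:fact}, with $v$ taking values in $\R^k$.

\emph{Step 1: the level sets of $\lambda$ become parallel hyperplanes.} We claim that there is a hyperplane $E=\nu^\perp$, $|\nu|=1$, such that for all $s\in\R^N$ and $r\in E$ we can choose points $r_T\in\R^N$ with
\begin{equation}\label{eq:leaf}
\Lim r_T=r,\qquad \lambda(T+s+r_T)=\lambda(T+s).
\end{equation}
On a large open cell $\lambda$ is $C^1$, and its gradient vanishes either everywhere or nowhere. In the first case any $E$ will do, by (ii). In the second put $\nu=\Lim\nabla\lambda/|\nabla\lambda|$, and let $\varepsilon>0$. By (ii), for a large set of $T$, the function $\lambda$ increases along the segment from $T+s$ to $T+s+r+\varepsilon\nu$ and decreases along the segment from $T+s$ to $T+s+r-\varepsilon\nu$. By the intermediate value theorem, the level set through $T+s$ passes within $\varepsilon$ of $T+s+r$. This proves the claim.

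\emph{Step 2: the limit maps.} Consider the tame families $A_T\in\mathcal A$ of positive semidefinite matrix functions for which
\[
w_T(s)=A_T\big(\lambda(T+s)\big)^{1/2}\,v(T+s)
\]
has a finite limit $w(s)$ at every $s$. Let $\mathcal W$ be the collection of these limits, each taken with its family and with a set $O_w$ given by (iii). Replacing $A_T$ by $A_{T-b}$ replaces $w$ by $w(\cdot+b)$. So $\mathcal W$ is translation invariant.

\emph{Step 3: dependence along $E$.} Let $V$ be spanned, modulo null sets of $E$, by the components of the maps $r\mapsto w(s+r)$, where $w\in\mathcal W$ and almost all of $s+E$ lies in $O_w$. This space is invariant under the translations of $E$. We show that $\dim V\le k$.

Take $k+1$ generators; by Step 2 we may suppose that $s=0$ for each. Evaluate them at $k+1$ points $r\in E$ lying in all the sets $O_w$ involved. By \eqref{eq:leaf} and (iii), each value is the limit of a row of some $A_T(\lambda(T))^{1/2}$ multiplied by $v(T+r_T)$. The row depends only on the generator, and the vector only on the point. So the matrix of values is a limit of matrices of rank at most $k$, and the generators are dependent.

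By Lemma \ref{lem:inv}, $V$ has a basis in $\E(E)$, which we write as a column $\mathbf b(r)$. Given $w\in\mathcal W$, almost all of $t\nu+E$ lies in $O_w$ for all but finitely many $t$. For those $t$,
\[
w(t\nu+r)=B_w(t)\,\mathbf b(r)\qquad\text{for almost every } r\in E,
\]
with a unique matrix $B_w(t)$, which is tame in $t$. Put $C_w=B_w^\top B_w\succeq0$.

\emph{Step 4: dependence across $E$.} The functions $w(s)\cdot w(s')$ on $Z_E$, for $w\in\mathcal W$, span a space of dimension at most $\dim\mathcal A$ modulo null sets. Indeed, if $s$ and $s'=s+r$ lie in $O_w$, then \eqref{eq:leaf} gives
\[
w(s)\cdot w(s')=\Lim\ v(T+s)^\top A_T\big(\lambda(T+s)\big)\,v(T+s+r_T).
\]
The expression under the limit is linear in $A_T\in\mathcal A$, so the rank argument of Step 3 applies.

Almost everywhere we have
\begin{equation}\label{eq:ker}
w(t\nu+r)\cdot w(t\nu+r')=\mathbf b(r)^\top C_w(t)\,\mathbf b(r').
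\end{equation}
The entries of $\mathbf b$ are independent, so the entries of all the $C_w$ span a finite--dimensional space modulo null sets. It is translation invariant by Step 2. By Lemma \ref{lem:inv}, each $C_w$ has a version with entries in a fixed finite--dimensional subspace of $\E(\R)$, and this version is positive semidefinite by continuity. With it, the right side of \eqref{eq:ker} is an $E$--kernel $G_w$ in a fixed finite--dimensional space, and $G_w(s,s)=|w(s)|^2$ almost everywhere.

\emph{Step 5: conclusion.} Let $\varphi$ be a limit function, with family $f_T$. Choose the matrices $A_{j,T}$ of \eqref{eq:fact} tamely in $T$. Then
\[
f_T\big(\xi(T+s)\big)=\sum_j|w_{j,T}(s)|^2 .
\]
The left side converges, so by (i) each $w_{j,T}(s)$ has a finite limit $w_j(s)$. Hence $\varphi(s)=\sum_jG_{w_j}(s,s)$ almost everywhere, and everywhere by continuity. \hfill$\Box$

\section*{\large Appendix B. Proof of Theorem \ref{thm:obs}}

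We write $x=e^{s_1}$ and $y=e^{s_2}$, so that $u$ and $q$ are functions of $s$.

\begin{lem}\label{lem:div}
If $F\in\E(\R^M)$, $M\ge2$, vanishes on $\{u=0\}$, then $F/u\in\E(\R^M)$.
\end{lem}

\begin{proof}
Expanding in the other variables, we may suppose $M=2$. Write
\[
F=\sum_{\alpha\in[0,1)^2}e^{\alpha\cdot s}R_\alpha(s;x,y),
\]
where $R_\alpha$ is a polynomial in $s$ whose coefficients are Laurent polynomials in $x,y$. Continue the identity $F(\log x,\log(1-x))=0$ analytically around $x=0$ and $x=1$. For each real $s$ with $u(s)=0$ and each $n\in\mathbb Z^2$ we get
\[
0=F(s+2\pi i n)=\sum_\alpha e^{\alpha\cdot s}\,e^{2\pi i\alpha\cdot n}\,R_\alpha(s+2\pi in;x,y).
\]
Distinct characters of $\mathbb Z^2$ are linearly independent over the polynomials in $n$. So all the Laurent coefficients vanish on a segment of the line $x+y=1$, and are divisible by $x+y-1$.
\end{proof}

\subsection*{\textmd{Part a}}

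Put $\rho=1+x+y$ and $\omega=(\rho^2+q\rho)^{1/2}$. Then $|u|\le\omega$ and $\varphi_\delta\le2\omega^2$. The set
\[
\Omega=\{s: q>\max(1,x,y)\}
\]
is $\{s_1>0,\ s_2>0\}$ for $q=xy$, and $\{s_1>0,\ s_2<2s_1\}$ for $q=x^2$. Its closure is a convex cone containing no line. Outside $\Omega$ we have $\omega\le\sqrt2\rho$.

Fix a line $E=\R z_0$ and put $Z=Z_E$. A prime denotes evaluation at $s'$. Since $u$ is constant on no line, the surfaces $\{u=0\}$ and $\{u'=0\}$ of $Z$ meet in a set which is nowhere dense in each. Applying Lemma \ref{lem:div} twice, we see that an element of $\E(Z)$ which vanishes on $Y=\{uu'=0\}$ is divisible by $uu'$.

\begin{lem}\label{lem:rig}
If $\kappa\in\E(Z)$ and $\kappa\,(uu')^p=O\big((\omega\omega')^p\big)$ on $Z$, for $p=1$ or $2$, then $\kappa$ is constant.
\end{lem}

\begin{proof}
Suppose $\kappa\neq0$. For generic $z=(s,s')\in Z$, as $\tau\to+\infty$, the quantity $\tau^{-1}\log|\kappa(\tau z)|$ tends to the largest value of $\alpha(z)$ over the exponents $\alpha$ of $\kappa$. Along the same ray $|u|/\rho$ and $|u'|/\rho'$ tend to $1$. If $s,s'\notin\overline\Omega$, the hypothesis therefore bounds $\kappa$ on the ray. By continuity,
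\[
\alpha(s,s')\le0\qquad\text{for every exponent $\alpha$ and all $(s,s')\in Z$ with } s,s'\notin\overline\Omega .
\]
For an open set of $s$, both $s$ and $-s$ lie outside $\overline\Omega$. Hence $\alpha(s,s)\equiv0$, and $\alpha(s,s+rz_0)=cr$ for a constant $c$. Taking $s$ far in the negative quadrant and $r=\pm1$ gives $c=0$. So $\kappa$ is a polynomial. It is bounded where $x,y,x',y'<\frac14$, a region which contains a translate of an open cone of $Z$. Thus it is constant.
\end{proof}

\begin{lem}\label{lem:pert}
Let $\delta\to0$ along a sequence. Let $G_\delta$ be $E$--kernels in a fixed finite--dimensional space, with $F_\delta(s):=G_\delta(s,s)\le\varphi_\delta$. Along a subsequence we have, pointwise,
\[
F_\delta=c_\delta u^2+2\delta\,u\,h+o(\delta),
\]
where the $c_\delta$ are constants, $h\in\E(\R^2)$, and $h=O(\omega)$ on $\{q>\rho\}$.
\end{lem}

\begin{proof}
Let $\mathcal G$ be spanned by $uu'$ and the $G_\delta$. Positivity gives $G_\delta^2\le F_\delta F_\delta'$, so every element of $\mathcal G$ is $O(\omega\omega')$. By divisibility and Lemma \ref{lem:rig}, the only elements of $\mathcal G$ which vanish on $Y$ are the multiples of $uu'$. Fix a complement $\mathcal G_0$ of $\R uu'$ in $\mathcal G$. The values at finitely many suitable points of $Y$ define a norm on $\mathcal G_0$.

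Where $u=0$ we have $F_\delta\le\delta^2$, and therefore
\begin{equation}\label{eq:cs}
|G_\delta(s,s')|\le\delta\,F_\delta(s')^{1/2}\qquad\text{if } u(s)=0 .
\end{equation}
By symmetry, $G_\delta=O(\delta)$ at each point of $Y$. So
\[
G_\delta=c_\delta\,uu'+\delta H_\delta
\]
with $H_\delta$ bounded in $\mathcal G_0$. The $c_\delta$ are bounded too. Pass to a subsequence on which $H_\delta\to H$ and $c_\delta\to c$. Since $F_\delta\to cu^2$, we have $c\ge0$.

If $c=0$, then \eqref{eq:cs} shows that $H$ vanishes on $Y$. So $H=0$, and we take $h=0$.

Let $c>0$. Where $u=0$ we have $0\le\delta H_\delta(s,s)\le\delta^2$. By Lemma \ref{lem:div}, $H(s,s)=2uh$ for some $h\in\E(\R^2)$, which gives the expansion. It remains to bound $h$.

Divide the inequality $F_\delta F_\delta'-G_\delta^2\ge0$ by $c_\delta\delta$ and pass to the limit:
\[
D:=u^2H(s',s')+u'^2H(s,s)-2uu'H(s,s')=2uu'\,\big(uh'+u'h-H\big)\ \ge\ 0 .
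\]
The product $uu'$ changes sign at a dense set of points of $Y$, so the last bracket vanishes on $Y$. Hence the bracket equals $\kappa\,uu'$ with $\kappa\in\E(Z)$. The first expression for $D$ is $O(\omega^2\omega'^2)$, so $\kappa$ is constant by Lemma \ref{lem:rig}. The bracket vanishes for $s=s'$, so $\kappa=0$. Thus $H=uh'+u'h$, that is,
\begin{equation}\label{eq:h}
h(s)=\frac{H(s,s')}{u'}-\frac{u\,H(s',s')}{2u'^2}\qquad\text{whenever } s'\in s+E,\ u'\ne0 .
\end{equation}

Suppose $q>\rho$ at $s$. The set $\{q>\rho\}$ lies in $\Omega$, so it contains no line. Hence there is $s'\in s+E$ with $q'=\rho'$. At that point $(x'+y')^2\ge1+x'+y'$, so $x'+y'>\frac32$ and $\omega'=\sqrt2\rho'\le8u'$. Now \eqref{eq:h} and $H=O(\omega\omega')$ give $|h(s)|\le C\omega(s)$, with $C$ independent of $s$.
\end{proof}

Suppose that $K$ has a moment criterion. By Theorem \ref{thm:limit}, $\varphi_\delta=\sum_jG_{j,\delta}(s,s)$, with lines and spaces independent of $\delta$. All the summands are nonnegative, so Lemma \ref{lem:pert} applies to each of them along a common subsequence. We obtain
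\[
u^2+2\delta qu+\delta^2=\Big(\sum_jc_{j,\delta}\Big)u^2+2\delta u\sum_jh_j+o(\delta).
\]
Evaluating at one point with $u\neq0$ shows that $(\sum_jc_{j,\delta}-1)/(2\delta)$ has a limit $c$. Then $q=cu+\sum_jh_j$. Along $x=y\to\infty$ the left side equals $x^2$, while the right side is $O(\omega)=O(x^{3/2})$. This contradiction proves part a.

\subsection*{\textmd{Part b}}

We adapt to kernels the odd cycle argument for the Horn form \cite{HN}, \cite[Example 3.4]{BKT}. Suppose that $K$ has a moment criterion, and write $x_i=e^{s_i}$ for $s\in\R^5$. Take the kernels given by Theorem \ref{thm:limit}, pull them back by $s\mapsto(s_i-s_5)_{i\le4}$, and multiply them by $x_5x_5'$. This gives $\eta=\sum_jG_j(s,s)$, where $G_j$ is an $E_j$--kernel for a hyperplane $E_j\subset\R^5$.

We use the following remark. Let $\Phi=\sum P_\alpha e^\alpha$, and suppose that $\Phi(s+\tau z)$ stays bounded as $\tau\to+\infty$, for every $s$. Then
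\begin{equation}\label{eq:dir}
\lim_{\tau\to+\infty}\Phi(s+\tau z)=\sum_{\alpha(z)=0}P_\alpha(s)\,e^{\alpha(s)} .
\end{equation}
Indeed, expand in the functions $\tau^ie^{\beta\tau}$; the coefficients of the unbounded ones must vanish.

Let $\Phi\in\E(\R^5)$ satisfy $|\Phi|\le\eta^{p/2}$, with $p=1$ or $2$. Let $\kappa_i(\Phi)$ be the polynomial multiplying $x_i^p$ in $\Phi$. Send $s_{i+2}$ and $s_{i+3}$ together to $-\infty$. By \eqref{eq:dir}, $\Phi$ tends to some $\Phi_i\in\E(\R^5)$ with
\[
|\Phi_i|\le|x_{i-1}-x_i+x_{i+1}|^p .
\]
Apply Lemma \ref{lem:div} $p$ times, in the variables $s_{i\pm1}-s_i$. The quotient of $\Phi_i$ by $(x_{i-1}-x_i+x_{i+1})^p$ is a bounded element of $\E(\R^5)$, hence a constant. The limit preserves $\kappa_{i-1},\kappa_i,\kappa_{i+1}$, so these are constants and $\kappa_{i+1}=(-1)^p\kappa_i$. For $p=2$ all the $\kappa_i$ are equal. For $p=1$ they all vanish, because five is odd.

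Let $G$ be one of the kernels, with hyperplane $E$, and put $F(s)=G(s,s)$, so that $0\le F\le\eta$. Choose $z\in E$ with a unique largest coordinate $z_a$. A generic vector of $E$ will do unless $E=\{z_i=z_j\}$, and then a standard basis vector will. Along $s+\tau z$ we have $\eta/x_a^2\to1$.

For fixed $s$, a positive semidefinite kernel in $\E(\R^2)$ factors through its coefficient matrix, so
\[
\frac{G(s+\tau z,\,s+\tau'z)}{x_a(s+\tau z)\,x_a(s+\tau'z)}=w(\tau)\cdot w(\tau')
\]
for a vector $w$ with entries in $\E(\R)$. This vector is bounded as $\tau\to+\infty$, so it has a limit $w(\infty)$, with $|w(\infty)|\le1$. Define
\[
\Phi(s)=\lim_{\tau'\to+\infty}\frac{G(s,\,s+\tau'z)}{x_a(s+\tau'z)} .
\]
By \eqref{eq:dir}, applied on $Z_E$, we have $\Phi\in\E(\R^5)$. Also $|\Phi|\le\eta^{1/2}$, so $\kappa_a(\Phi)=0$.

Along $s+\tau z$, both $\Phi/x_a=w(\tau)\cdot w(\infty)$ and $F/x_a^2=|w(\tau)|^2$ tend to $|w(\infty)|^2$. Comparing the terms of exponent zero in \eqref{eq:dir} gives $\kappa_a(F)=\kappa_a(\Phi)=0$. Hence $\kappa_1(F)=0$ for every summand $F$, whereas $\kappa_1(\eta)=1$. This contradiction proves part b. \hfill$\Box$

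\section*{\large Appendix C. Proof of Proposition \ref{prop:four}}

Put $x=1-\theta_{0,0}$ and $y=\theta_{1,1}$. The probability of each word of length four has the form $c+x\,p(x,y)$ with $\deg p\le2$. Let $P$ be the closed pointed cone of the functions of this form which are nonnegative on $[0,1]^2$. Its dual consists of the integrals against positive measures on the square, and $\mathcal C_{2,4}$ is an affine image of a section of that dual. So it suffices to give a semidefinite criterion for $P$. We represent $f\in P$ by $F=f/x=c/x+p$ on $(0,1]\times[0,1]$.

Put $\sigma=\sqrt{(1-x)/x}$, and let $Q$ be the convex cone generated by
\begin{enumerate}
\item the quadratic polynomials nonnegative on the square;
\item the squares of the linear combinations of $1,y,\sigma,x\sigma$;
\item the functions $y\psi(x)$ and $(1-y)\psi(x)$, where $\psi$ is a linear combination of $1/x,1,x,x^2,\sigma,x\sigma$ which is nonnegative on $(0,1]$.
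\end{enumerate}
Each family generates a cone with a semidefinite criterion. For the first, cut the square into two triangles and use \cite{Di}. For the second, use Gram matrices. For the third, substitute $x=1/(1+\sigma^2)$ and clear denominators, obtaining polynomials of bounded degree nonnegative on a half--line. So $Q$ has a semidefinite criterion, and its elements are nonnegative.

We show that every exposed ray of $P$ lies in $Q$. By Straszewicz's theorem, $P$ is then the closure of a linear section of $Q$, which proves the proposition.

Let $F$ span an exposed ray. If $c=0$, then $F$ is of the first kind. Suppose $c>0$. The exposing measure gives no mass to $\{x=0\}$, so it is carried by the zero set $Z$ of $F$. A nonzero nonnegative quadratic vanishing on $Z$ would lie on the same ray, which is impossible as $c>0$. Therefore
\begin{equation}\label{eq:Z}
Z\text{ is contained neither in a line nor in two sides of the square.}
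\end{equation}

In particular some zero $(x_0,y_0)$ has $0<y_0<1$, so the coefficient of $y^2$ in $F$ is nonnegative. If it vanishes, then $F=yF(x,1)+(1-y)F(x,0)\in Q$. Otherwise normalize it to $1$ and write
\[
F=(y-b(x))^2+\phi(x),
\]
where $b$ is affine and $x\phi$ is a polynomial of degree at most three, positive at $0$. At a zero $(x,y)$ of $F$, the value $y$ is the point of $[0,1]$ nearest to $b(x)$. Moreover $\phi\ge0$ wherever $0\le b\le1$.

By \eqref{eq:Z}, some zero is off the line $y=b(x)$. Since $P$ and $Q$ are invariant under $y\mapsto1-y$, we may take it to be $(x_1,0)$ with $b(x_1)<0$, and so $\phi(x_1)<0$. We may also take $x_0<1$. Otherwise $b$ would be increasing with $b(1)<1$, and $Z$ would lie in the sides $x=1$ and $y=0$.

Now $\phi$ has a local minimum equal to $0$ at $x_0$. Hence $x\phi=(x-x_0)^2\,l(x)$, where $l$ is affine, $l(0)>0$, $l(x_0)\ge0$ and $l(x_1)<0$. It follows that $l$ is strictly decreasing, that $x_1>x_0$, and that $b$ is strictly decreasing. In particular $\phi>0$ for $x<x_0$. On the open interval where $x>x_0$ and $b>0$ we have $l\ge0$, hence $l>0$ and $\phi>0$. So all the zeros other than $(x_0,y_0)$ lie on $y=0$ and have $x>x_0$. By \eqref{eq:Z} there are at least two of them.

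The polynomial $xF(x,0)$ has degree at most three and is nonnegative on $[0,1]$. It must therefore equal $\kappa^2(x-x_2)^2(1-x)$, with $\kappa>0$ and $x_0<x_2<1$. Put $\tilde b=\kappa(x_2-x)\sigma$. Then $\tilde b^2=F(x,0)=b^2+\phi$, and
\[
F=(y-\tilde b)^2+2y\,(\tilde b-b).
\]
It remains to check that $\tilde b\ge b$. For $x\le x_2$ we have $\tilde b\ge0$, and $\phi\ge0$ wherever $b>0$, so $\tilde b\ge b$. At $x_2$ we have $b\le0$ and $\phi=-b^2\le0$. As $b$ and $l$ decrease, $b\le0$ and $\phi\le0$ for all $x\ge x_2$, so that $|\tilde b|\le-b$ there. Hence $F\in Q$. \hfill$\Box$

\end{document}
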